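# LINEAR VECTOR OPTIMIZATION. AN INTEGRAL TEST FOR THE COINCIDENCE OF THE EFFICIENT SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider linear vector problems with $N$ variables and $l$ objectives, and put $m=\min\{N,l\}$. For finitely many constraints, continuity of the weakly efficient set in the data forces it to coincide with the efficient set. We show that this fails for every infinite compact index set when $m\ge3$, and we find the exact substitute. In that case lower semi-continuity with modulus $\omega$ forces the coincidence if and only if $\int_0^1(\varepsilon/\omega(\varepsilon))^{(m-1)/2}\,d\varepsilon/\varepsilon=\infty$. For $m=3$ the test is also sharp for moduli of continuity in the Hausdorff metric.

**0. Introduction.** Our starting point is Todorov's theorem [1, Theorem 2.7] that, for finitely many constraints, the efficient and the weakly efficient points of a generic linear vector problem coincide. Its proof combines generic continuity, valid for every compact index set, with the fact that continuity forces the coincidence. Finiteness is used only for this last implication. We determine how far the implication extends.

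Let $T$ be a compact Hausdorff space. Let $\Theta$ be the space of triplets $\sigma=(B,b,P)$, where $B:T\to\mathbf R^N$ and $b:T\to\mathbf R$ are continuous and $P=(p_1,\dots,p_l)\in\mathbf R^{Nl}$. Its norm is $\|\sigma\|=\max|B|+\max|b|+\max_i|p_i|$, with $|\cdot|$ Euclidean. The objectives $\langle p_i,\cdot\rangle$ are minimized over
$$Z(\sigma)=\{x\in\mathbf R^N:\langle B(\tau),x\rangle\le b(\tau)\text{ for all }\tau\in T\}.$$
The Slater condition means that some point satisfies all these inequalities strictly.

**Definition 0.1.** *A point $y\in Z(\sigma)$ is weakly efficient if no feasible point is strictly better in every objective. It is efficient if no feasible point is at least as good in every objective and strictly better in one. These points form the sets $F(\sigma)$ and $E(\sigma)$, respectively. As in [1], $\sigma$ is called nice if $E(\sigma)=F(\sigma)$.*

In [1] a problem is called well-posed if $F$ is upper and lower semi-continuous (u.s.c. and l.s.c.) at $\sigma$. We add a rate to this notion. A *modulus* is a function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and both $\omega(\varepsilon)$ and $\varepsilon/\omega(\varepsilon)$ are nondecreasing.

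**Definition 0.2.** *The problem $\sigma$ is $\omega$-well-posed if $F$ is u.s.c. at $\sigma$ and, for some $C$ and all small $\varepsilon$,*
$$\operatorname{dist}(x,F(\sigma'))\le C\omega(\varepsilon)\quad\text{whenever } x\in F(\sigma),\ \|\sigma'-\sigma\|\le\varepsilon .$$
*It is Hausdorff $\omega$-well-posed if, in addition, $\operatorname{dist}(x',F(\sigma))\le C\omega(\varepsilon)$ for these $\sigma'$ and all $x'\in F(\sigma')$.*

Put $m=\min\{N,l\}$ and
$$I_\gamma(\omega)=\int_0^1\Big(\frac{\varepsilon}{\omega(\varepsilon)}\Big)^{\gamma}\frac{d\varepsilon}{\varepsilon}.$$
Our main result, Theorem 2.8, says that for infinite $T$ and $m\ge3$ all $\omega$-well-posed problems are nice exactly when $I_{(m-1)/2}(\omega)=\infty$. For a modulus of order $\varepsilon\log^\beta(1/\varepsilon)$, $\beta\ge0$, this means $\beta\le2/(m-1)$. Thus a Lipschitz rate is sufficient, whereas Hölder rates of all orders below one are not. For $m=3$ the test is Osgood's condition $\int_0^1d\varepsilon/\omega(\varepsilon)=\infty$, familiar from the uniqueness theory of differential equations.

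Qualitative stability of efficient sets is studied in [2], and in the semi-infinite setting in [3,4]. Lipschitz sensitivity of weakly efficient sets of smooth convex problems is treated in [5]. Hamada and Ichiki [6] characterize the equality $E=F$ for convex problems through subfamilies of the objectives. We know of no earlier result deriving this equality from a rate of stability.

We borrow three ideas. The perturbation in Section 1 is the passage to strictly positive weights, as in the Arrow–Barankin–Blackwell theorem [7]. Caps of parallel bodies are a standard tool of convex approximation [8,9]. Nested plane convex sets with non-summable Hausdorff distances were used for a counterexample in [10], and Lemma 2.1 is in the same spirit.

Below, $d_H$ is the Hausdorff distance, and $c,C$ are positive constants which may change from line to line.

**1. A lower bound for the displacement of the weakly efficient set.** We recall the scalarization theorem [1, Theorem 1.5].

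**Theorem 1.1.** *A point belongs to $F(\sigma)$ iff it minimizes $\langle\xi,\cdot\rangle$ over $Z(\sigma)$ for some $\xi\in\operatorname{co}\{p_1,\dots,p_l\}$.*

In this section one family of perturbations is enough. Put
$$\bar p=p_1+\dots+p_l,\qquad \sigma_\varepsilon=(B,b,(p_1+\varepsilon\bar p,\dots,p_l+\varepsilon\bar p)).$$
The cone generated by the new objectives shrinks as $\varepsilon$ grows, and so does $F(\sigma_\varepsilon)$.

If $y\in F(\sigma)\setminus E(\sigma)$, there is a vector $d$ with
$$y-d\in Z(\sigma),\qquad\langle p_i,d\rangle\ge0\ \text{ for all } i,\qquad\langle\bar p,d\rangle>0.\tag{1}$$
The first case of the next proposition is essentially the argument of [1].

**Proposition 1.2.** *Suppose that $\sigma$ is not nice. If $T$ is finite or $0\in\operatorname{co}\{p_1,\dots,p_l\}$, then $F$ is not l.s.c. at $\sigma$.*

Proof. Take $y$ and $d$ as in (1). The direction $-d$ strictly decreases all objectives of $\sigma_\varepsilon$, $\varepsilon>0$. So it suffices to find a point of $F(\sigma)$ such that $-d$ is a feasible direction at all nearby points of $Z(\sigma)$.

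For finite $T$ the point $y$ will do, since constraints active near $y$ are active at $y$. In the second case $F(\sigma)=Z(\sigma)$, and any relative interior point of $Z(\sigma)$ will do. □

**Lemma 1.3.** *If $K_0\supset K_1\supset\cdots$ are nonempty compact convex sets in $\mathbf R^n$, $n\ge1$, then $\sum_j d_H(K_j,K_{j+1})^{(n+1)/2}<\infty$.*

Proof. Let $U$ be the unit ball and $\delta=d_H(K_j,K_{j+1})$. The support functions of $K_j$ and $K_{j+1}$ differ by $\delta$ at some unit vector. Hence $(K_j+U)\setminus(K_{j+1}+U)$ contains an open cap of a unit ball of height $\min\{\delta,1\}$. Since $\delta\le\operatorname{diam}K_0$, this cap has volume at least $c\delta^{(n+1)/2}$. The caps are disjoint and lie in $K_0+U$. □

**Theorem 1.4.** *Let $0\notin\operatorname{co}\{p_1,\dots,p_l\}$, let $R$ be the rank of $P$, and let $y\in F(\sigma)\setminus E(\sigma)$. Put $\rho(\varepsilon)=\operatorname{dist}(y,F(\sigma_\varepsilon))$, with $\operatorname{dist}(y,\emptyset)=\infty$. Then $R\ge2$. If $R=2$, then $\inf_{0<\varepsilon\le1}\rho(\varepsilon)>0$. If $R\ge3$, then*
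$$\int_0^1\Big(\frac{\varepsilon}{\rho(\varepsilon)}\Big)^{(R-1)/2}\frac{d\varepsilon}{\varepsilon}<\infty .$$

Proof. Take $d$ as in (1) and $v$ with $\langle p_i,v\rangle>0$ for all $i$. The polytope $\Pi=\operatorname{co}\{p_i/\langle p_i,v\rangle:i\le l\}$ has dimension $R-1$. On it consider the convex lower semi-continuous function
$$H(\xi)=\sup_{z\in Z(\sigma)}\langle\xi,y-z\rangle\ \ge\ \langle\xi,d\rangle\ \ge\ 0 .$$
By Theorem 1.1, $H$ vanishes somewhere on $\Pi$. Hence $\langle\cdot,d\rangle$ vanishes somewhere on $\Pi$, but by (1) not everywhere. So $R\ge2$, and the affine space $W=\operatorname{aff}\Pi\cap d^\perp$ has dimension $R-2$. The orthogonal projection $\pi$ onto $W$ satisfies
$$|\xi-\pi\xi|\le C\langle\xi,d\rangle\le CH(\xi),\qquad\xi\in\Pi .$$

The sets $G_j=\{\xi\in\Pi:H(\xi)\le2^{-j}\}$, $j\ge0$, are nonempty, compact, convex and nested. Put $K_j=\pi G_j$ and $D_j=d_H(G_j,G_{j+2})$. Then
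$$D_j\le d_H(K_j,K_{j+1})+d_H(K_{j+1},K_{j+2})+C2^{-j}.\tag{2}$$

Let $0<\varepsilon\le1$ and $z\in F(\sigma_\varepsilon)$. The point $z$ minimizes over $Z(\sigma)$ a functional from $\operatorname{co}\{p_i\}+\varepsilon\bar p$. Let $\xi\in\Pi$ be a positive multiple of this functional. Then
$$h:=H(\xi)=\langle\xi,y-z\rangle\ge\langle\xi,d\rangle\ge c\varepsilon .$$
If $h>1$, then $|y-z|\ge c$. Otherwise $2^{-j-1}<h\le2^{-j}$ for some $j\ge0$, and $2^j\varepsilon\le C$. Choosing $\xi'\in G_{j+2}$ with $|\xi-\xi'|\le D_j$, we get
$$D_j|y-z|\ge\langle\xi-\xi',y-z\rangle\ge h-H(\xi')\ge2^{-j-2}.$$
Consequently
$$1/\rho(\varepsilon)\le C+4\max\{2^jD_j:\ j\ge0,\ 2^j\varepsilon\le C\}.\tag{3}$$

If $R=2$, then $W$ is a point, and by (2) the right-hand side of (3) is bounded. If $R\ge3$, put $\gamma=(R-1)/2$. By (2) and Lemma 1.3, $\sum D_j^\gamma<\infty$. The function $\rho$ is monotone, hence measurable, and (3) bounds the required integral by
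$$C+C\sum_{j\ge0}D_j^\gamma\int_0^{C2^{-j}}(2^j\varepsilon)^\gamma\,\frac{d\varepsilon}\varepsilon\le C+C\sum_{j\ge0}D_j^\gamma<\infty.\qquad\square$$

**2. Well-posed problems which are not nice.** Up to Proposition 2.7 we assume that $T$ is infinite. We fix an integer $n$ with $1\le n\le m-2$, put $\gamma=(n+1)/2$, and fix a modulus with $I_\gamma(\omega)<\infty$. The numbers $\eta_k=2^{-k}/\omega(2^{-k})$, $k\ge1$, are then nonincreasing, and $\sum\eta_k^\gamma<\infty$.

We shall construct a feasible set containing a weakly efficient segment along which one end dominates all other points. Narrow efficient facets will accumulate at this segment, and the $k$-th facet will remain efficient under perturbations smaller than a fixed multiple of its slope. The first lemma supplies the normals of these facets.

**Lemma 2.1.** *There exist $A\ge2$, numbers $\delta_k\ge\eta_k$, numbers $\theta_k$ decreasing to $0$ and unit vectors $u_k\in\mathbf R^n$ such that*
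$$\delta_k/4\le\delta_{k+1}\le\delta_k,\qquad\theta_k\ge2\delta_k,\qquad\theta_k-\theta_{k+1}\le A\delta_k,\tag{4}$$
$$\theta_k|\langle u_k,u_j\rangle|\le\theta_j-\delta_j\quad\text{for } j<k.\tag{5}$$

Proof. Put $\delta_k=\max_{j\le k}\eta_j(j/k)^{2/n}$. This sequence is nonincreasing, while $k^{2/n}\delta_k$ is nondecreasing. Therefore
$$\delta_{2k}\ge\delta_k/4,\qquad k\delta_k^{\gamma-1}\ge\eta_1^{\gamma-1}.\tag{6}$$
By the monotonicity of $\eta_j$,
$$k^{1+1/n}\delta_k^\gamma=\max_{j\le k}j^{1+1/n}\eta_j^\gamma\le2\sum_{i\le k}i^{1/n}\eta_i^\gamma .$$
Dividing by $k^{1+1/n}$ and summing over $k$ gives $\sum\delta_k^\gamma\le C\sum\eta_i^\gamma<\infty$.

Let $S_k=(\sum_{i\ge k}\delta_i^\gamma)^{1/\gamma}$ and $\theta_k=AS_k$. Then (4) holds for every $A\ge2$. In the rest of the proof the constants do not depend on $A$. For $j<k$ the mean value theorem gives
$$\theta_j-\theta_k\ge\frac A\gamma\,S_j^{1-\gamma}\sum_{j\le i<k}\delta_i^\gamma.\tag{7}$$
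If $k\ge2j$, then by (6) and $S_j\le S_1$ the right-hand side is at least $cA\delta_j$. For large $A$ this exceeds $\delta_j$.

Put $J_k=\{j<k:\theta_j-\theta_k<\delta_j\}$. For $j\in J_k$ we thus have $k<2j$, $\delta_j\le4\delta_k$ and $\theta_j\le2\theta_k$. Inserting these bounds in (7), we obtain
$$4\delta_k\ge\frac A\gamma(2S_k)^{1-\gamma}(k-j)\delta_k^\gamma .$$
Hence $J_k$ has at most $CA^{-\gamma}(\theta_k/\delta_k)^{\gamma-1}$ elements.

Now choose the $u_k$ successively. For $j\notin J_k$ condition (5) is automatic. For $j\in J_k$ it holds as soon as $|\langle u_k,u_j\rangle|\le1-4\delta_k/\theta_k$. This excludes a part of the unit sphere of normalized measure at most $C(\delta_k/\theta_k)^{(n-1)/2}$. As $(n-1)/2=\gamma-1$, the total excluded measure is at most $CA^{-\gamma}$, which is less than $1$ for large $A$. □

Put $\Lambda=54A$, $e_k=\Lambda^{-k}$ and $\rho_k=e_k/\delta_k$. By (4), $\rho_k$ decreases to $0$. Since $e_k/\omega(e_k)\le\eta_k\le\delta_k$, we have
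$$\rho_k\le\omega(e_k).\tag{8}$$
Let $V_k$ consist of $\pm\theta_ku_k$ and the $2n$ vectors of length $\theta_k/2$ on the coordinate axes of $\mathbf R^n$. For $(s,t)\in\mathbf R^n\times\mathbf R$ define the affine functions *of level $k$*:
$$f_k(s,t)=(\theta_k-\delta_k/2)\langle u_k,s\rangle-e_k(1+t),\qquad g_{k,v}(s,t)=\langle v,s\rangle-e_k(7-t),\quad v\in V_k .$$
Note that $f_k$ decreases in $t$ and $g_{k,v}$ increases in $t$. Let $\mathcal A$ consist of all these functions and of their limit $0$, to which we assign level $\infty$. The function $\varphi=\max_{\psi\in\mathcal A}\psi$ is convex and Lipschitz.

**Lemma 2.2.** *Let $0\le t\le1$ and $s_k=6\rho_ku_k$.*

(i) *$\varphi(0,t)=0$, and $\varphi(s,t)\ge\theta_k(|s|_\infty-7\rho_k)/2$ for all $k$. In particular, $\varphi(s,t)>0$ for $s\ne0$.*

(ii) *$f_k(s_k,t)\ge\psi(s_k,t)+e_k$ for every $\psi\in\mathcal A\setminus\{f_k\}$.*

(iii) *If $f_k(s,t)\ge\varphi(s,t)-e_k$, then $|s|_\infty\le35\rho_k$.*

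Proof. (i) At $s=0$ the functions of level $k$ take values in $[-7e_k,-e_k]$. The coordinate vectors in $V_k$ give $\varphi\ge\theta_k|s|_\infty/2-7e_k$, and $e_k\le\theta_k\rho_k/2$.

(ii) We have $f_k(s_k,t)\ge6\rho_k\theta_k-5e_k$, so we must check that $\psi(s_k,t)\le6\rho_k\theta_k-6e_k$. This is clear for $\psi=g_{k,\theta_ku_k}$. Every other $\psi\ne f_k$ of level at least $k$ satisfies $\langle\nabla_s\psi,u_k\rangle\le\theta_k-\delta_k$ by (4) and (5), which gives the inequality.

If $\psi$ has level $j<k$, then $\theta_j-\theta_k\le2A4^{k-j}\delta_k$ by (4). Hence
$$\psi(s_k,t)\le6\rho_k\theta_j-e_j\le6\rho_k\theta_k+(12A4^{k-j}-\Lambda^{k-j})e_k\le6\rho_k\theta_k-6e_k .$$

(iii) Comparing $f_k$ with $g_{k,\theta_ku_k}$, we get $\langle u_k,s\rangle\le14\rho_k$. So $\varphi\le f_k+e_k\le14\rho_k\theta_k$, and (i) applies. □

Write the points of $\mathbf R^N$ as $x=(s,t,r,w)\in\mathbf R^n\times\mathbf R\times\mathbf R\times\mathbf R^{N-n-2}$, where $w$ may be absent. Put
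$$L=1+\max\{\varphi(s,t):|s|_\infty\le35\rho_1,\ 0\le t\le1\},$$
$$Z=\Big\{x:\ 0\le t\le1,\ w\ge0,\ \varphi(s,t)+\sum_jw_j\le r\le L\Big\}.$$
The set $Z$ is compact by Lemma 2.2(i). It is given by the inequalities $q\le0$, $q\in\mathcal Q$, where $\mathcal Q$ consists of the affine functions
$$q_\psi=\psi(s,t)+\sum_jw_j-r\quad(\psi\in\mathcal A),\qquad-t,\qquad t-1,\qquad-w_j,\qquad r-L .$$
At the point $x^\circ$ with $s=0$, $t=r=1/2$ and $w_j=1/(4N)$, all of them are at most $-c_0$, where $c_0=1/(4N)$.

We now index the constraints by $T$. In the norm $|\nabla q|+|q(0)|$, the set $\mathcal Q$ is a convergent sequence $q^1,q^2,\dots$ together with its limit $q^\infty$. Being infinite and Hausdorff, $T$ contains a sequence of disjoint nonempty open sets. Let $\chi_i:T\to[0,1]$ be continuous, vanish outside the $i$-th set and attain the value $1$. Define $B$ and $b$ by
$$\hat q_\tau=q^\infty+\sum_i\chi_i(\tau)(q^i-q^\infty),\qquad\langle B(\tau),x\rangle-b(\tau)=\hat q_\tau(x)-\operatorname{dist}(\hat q_\tau,\mathcal Q).\tag{9}$$
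The series converges uniformly, so $B$ and $b$ are continuous. The range of $\hat q$ contains $\mathcal Q$ and lies in $\operatorname{co}\mathcal Q$. Thus the feasible set is $Z$, and $x^\circ$ is a Slater point. The distance term in (9) keeps constraints far from $\mathcal Q$ inactive under small perturbations.

For $(a,\lambda)\in\mathbf R^n\times\mathbf R$ put $p(a,\lambda)=(a,\lambda,1,0)\in\mathbf R^N$. Choose a simplex $\Gamma$ with vertices $(a_1,0),\dots,(a_{n+1},0),(0,\lambda_*)$, $\lambda_*>0$, which contains
$$\Gamma_0=\{(a,\lambda):|a|\le\theta_1+1,\ 0\le\lambda\le2\}.$$
Let $p_i=p(a_i,0)$ for $i\le n+1$, and $p_i=p(0,\lambda_*)$ for $n+2\le i\le l$. The first $n+2$ objectives form a basis of the linear functionals of $(s,t,r)$. This completes the definition of $\sigma=(B,b,P)$.

Let $Y$ be the set of points of $Z$ of the form $(s,t,\varphi(s,t),0)$. Denote by $X_0$, $X_k$ $(1\le k<\infty)$ and $X_\infty$ the parts of $Y$ on which $t=0$, $\varphi=f_k$ and $s=0$, respectively. By Lemma 2.2(iii), $\varphi\le L-1$ wherever $\varphi=f_k$ and $0\le t\le1$.

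**Proposition 2.3.** *$F(\sigma)=\bigcup_{0\le k\le\infty}X_k$, and $\sigma$ is not nice. Every point of $X_0$ minimizes over $Z$ a convex combination of $p_1,\dots,p_{n+2}$ whose coefficients are bounded below by a fixed positive constant.*

Proof. The points of $X_\infty$ minimize $p(0,0)$. For $1\le k<\infty$ the points of $X_k$ minimize $p(-\nabla_sf_k,e_k)$. A point of $X_0$ at which $\varphi=\psi$ minimizes $r-\psi(s,t)+t$, that is, $p(-\nabla_s\psi,1-\partial_t\psi)$. All these parameters lie in $\Gamma_0$, and in the last case they lie at distance at least $1/2$ from its complement. This proves one inclusion and the last assertion.

Conversely, let $x\in Z$ minimize $p(a,\lambda)$ with $\lambda\ge0$. Then $x\in Y$, since otherwise $r$ could be lowered. Suppose that $x$ lies in no $X_k$. Then $t>0$ and $\varphi(s,t)>0$. Near $(s,t)$ the function $\varphi$ is therefore the maximum of finitely many members of $\mathcal A$, and those active at $(s,t)$ increase strictly in $t$. A small decrease of $t$ along $Y$ lowers the value of $p(a,\lambda)$, a contradiction.

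Finally, the point $(0,1,0,0)\in X_\infty$ is dominated by the origin. □

To study perturbations we need the Karush–Kuhn–Tucker theorem for continuous linear systems (see [11]).

**Theorem 2.4.** *Let $\sigma'=(B',b',P')\in\Theta$ satisfy the Slater condition, and let $x'$ minimize $\langle\xi,\cdot\rangle$ over $Z(\sigma')$. Then $\xi=-\sum\mu_iB'(\tau_i)$ for finitely many $\mu_i\ge0$ and indices $\tau_i$ active at $x'$.*

From now on $\varepsilon$ is small, $\|\sigma'-\sigma\|\le\varepsilon$ and $Z'=Z(\sigma')$. All constants, including those in $O(\cdot)$, depend only on the construction above.

**Lemma 2.5.** (i) *$Z'$ is compact and $d_H(Z,Z')\le C\varepsilon$.*

(ii) *If $x'\in Z'$ and $y\in Y$ differ by $O(\varepsilon)$ in the coordinates $(s,t,r)$, then $|x'-y|=O(\varepsilon)$.*

(iii) *If $x'$ minimizes $\langle\xi,\cdot\rangle$ over $Z'$, then $\xi=-\sum\mu_i\nabla q_i+O(\varepsilon|\xi|)$ for finitely many $\mu_i\ge0$ and $q_i\in\mathcal Q$ with $q_i(x')\ge-C\varepsilon$.*

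Proof. (i) If $x\in Z$, then $(1-C\varepsilon)x+C\varepsilon x^\circ\in Z'$ for a suitable $C$. If $x\in Z'$, then $q(x)\le\nu:=\varepsilon(1+|x|)$ for all $q\in\mathcal Q$. Hence $z=(c_0x+\nu x^\circ)/(c_0+\nu)$ belongs to $Z$, and
$$|x-z|=\nu|z-x^\circ|/c_0\le C\varepsilon(1+|x|).$$
This gives first $|x|\le C$ and then $|x-z|\le C\varepsilon$.

(ii) Use (i), the Lipschitz property of $\varphi$, and the inequalities $0\le w_j\le r-\varphi$ on $Z$.

(iii) All perturbed constraints have slack at least $c_0/2$ at $x^\circ$. Thus Theorem 2.4 applies, and
$$\frac{c_0}2\sum\mu_i\le\langle\xi,x^\circ-x'\rangle\le C|\xi| .$$
By (i), $\hat q_\tau(x')\le C\varepsilon$ for every $\tau$. As $\tau_i$ is active for $\sigma'$, formula (9) gives $\operatorname{dist}(\hat q_{\tau_i},\mathcal Q)\le C\varepsilon$. So the perturbed constraint with index $\tau_i$ is within $C\varepsilon$ of some $q_i\in\mathcal Q$, and the assertion follows. □

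**Proposition 2.6.** *The problem $\sigma$ is $\omega$-well-posed.*

Proof. Let $\sigma^j\to\sigma$ and $x^j\in F(\sigma^j)$. By Lemma 2.5(i) the sequence $x^j$ is bounded, and each cluster point $x$ lies in $Z$. If some $z\in Z$ were strictly better than $x$ in all objectives, nearby points of $Z(\sigma^j)$ would contradict $x^j\in F(\sigma^j)$. Hence $x\in F(\sigma)$, and $F$ is u.s.c. at $\sigma$.

For the lower estimate we may discard the objectives with $i>n+2$, since this can only shrink $F(\sigma')$. A linear change of variables within $O(\varepsilon)$ of the identity turns the remaining $p_i'$ into $p_i$. It changes $B'$ and the points of $Z'$ by $O(\varepsilon)$. Since $\omega(C\varepsilon)\le C\omega(\varepsilon)$ for $C\ge1$, we may assume that $P'=P$.

*Step 1: points of $X_0$.* Let $x\in X_0$. Take a point of $Z'$ within $C\varepsilon$ of $x$. By compactness, there is an efficient point $x'$ of $Z'$ which is at least as good as that point in every objective. Then $\langle p_i,x'-x\rangle\le C\varepsilon$ for all $i$.

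With the coefficients $\alpha_i\ge c$ from Proposition 2.3, Lemma 2.5(i) gives $\sum\alpha_i\langle p_i,x'-x\rangle\ge-C\varepsilon$. So $\langle p_i,x'-x\rangle=O(\varepsilon)$ for all $i$, and $|x'-x|=O(\varepsilon)$ by Lemma 2.5(ii).

*Step 2: points well inside $X_k$.* Let $M\ge1$ be a sufficiently large constant. Suppose that $e_k\ge M\varepsilon$ and that $z\in X_k$ satisfies
$$M\varepsilon\le t\le1-M\varepsilon,\qquad f_k(s,t)\ge\psi(s,t)+M\varepsilon\quad\text{for all }\psi\in\mathcal A\setminus\{f_k\}.\tag{10}$$
We claim that $\operatorname{dist}(z,F(\sigma'))=O(\varepsilon)$. The constants in this step do not depend on $M$ or $k$.

Project $Z$ and $Z'$ onto the coordinates $(s,t,r)$. The projections are compact convex sets at Hausdorff distance $O(\varepsilon)$, and $z$ is mapped to a boundary point of the first. A step of length $C\varepsilon$ from this point along an outer normal ends outside the second set. So the second set has a boundary point at distance $O(\varepsilon)$. By Lemma 2.5(ii) we obtain $x'\in Z'$ with $|x'-z|=O(\varepsilon)$ which minimizes over $Z'$ a unit functional $\xi$ independent of $w$.

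Apply Lemma 2.5(iii). The functions occurring there satisfy $q_i(z)\ge-C\varepsilon$. For large $M$, condition (10) and the bound $r\le L-1$ leave only $q_{f_k}$ and the functions $-w_j$. Comparing the $(s,t,r)$-components, we find
$$\xi=\mu\,p(-\nabla_sf_k,e_k)+O(\varepsilon),\qquad\mu\ge0 .$$
Here $\mu\ge c$, because $|\xi|=1$. Thus $\xi$ is a positive multiple of $p(a,\lambda)$ with $(a,\lambda)=(-\nabla_sf_k,e_k)+O(\varepsilon)$. Since $e_k\ge M\varepsilon$ and $M$ is large, $(a,\lambda)\in\Gamma_0$. Theorem 1.1 gives $x'\in F(\sigma')$.

*Step 3: the remaining points.* Fix $M$, and let $K$ be the largest index with $e_K\ge M\varepsilon$. Then $\varepsilon\le e_K<\Lambda M\varepsilon$. By (4) and (8),
$$M\varepsilon/\delta_k\le\rho_K\le\Lambda M\omega(\varepsilon)\quad\text{for }k\le K.\tag{11}$$

Let $x\in X_k$ with $1\le k\le K$. Let $\tilde t$ be the point of $[e_k,1-e_k]$ nearest to $t$, and put $\kappa=M\varepsilon/e_k\le1$. The functions $f_k-\psi$ are affine and nonnegative at $(s,t)$. By Lemma 2.2(ii), the point
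$$(1-\kappa)(s,t)+\kappa(s_k,\tilde t)$$
therefore satisfies (10). By Lemma 2.2(iii), its distance from $(s,t)$ is at most $C\kappa\rho_k+M\varepsilon$. This is $O(\omega(\varepsilon))$ by (11) and the inequality $\varepsilon\le\omega(\varepsilon)/\omega(1)$. Step 2 now gives $\operatorname{dist}(x,F(\sigma'))=O(\omega(\varepsilon))$.

If $x\in X_k$ with $K<k\le\infty$, then $|s|_\infty\le35\rho_K$. So $x$ is within $C\rho_K$ of the point of $X_K$ above $(s_K,t)$, to which the preceding case applies. By Proposition 2.3 we have treated all of $F(\sigma)$. □

**Proposition 2.7.** *If $n=1$, then $\sigma$ is Hausdorff $\omega$-well-posed.*

Proof. Let $x'\in F(\sigma')$. It minimizes over $Z'$ a functional $\xi=p(a,\lambda)+O(\varepsilon)$ with $(a,\lambda)\in\Gamma$. Take $x=(s,t,r,w)\in Z$ within $C\varepsilon$ of $x'$, and consider the representation of $\xi$ in Lemma 2.5(iii). Every function occurring in it is $O(\varepsilon)$ at $x$.

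The $r$-component shows that the weights $\mu_\psi$ of the functions $q_\psi$ have sum at least $1/2$. The $w$-components then show that every $-w_j$ occurs. Hence $x'$ is within $O(\varepsilon)$ of the point $y\in Y$ above $(s,t)$. It remains to estimate $\operatorname{dist}(y,F(\sigma))$.

Suppose that $-t$ occurs, so that $t=O(\varepsilon)$. We have $\varphi(s,0)\le L$. Indeed, either some $f_k$ is active at $(s,0)$, or a function nondecreasing in $t$ is active there and $\varphi(s,0)\le\varphi(s,t)$. Thus $y$ is within $O(\varepsilon)$ of $X_0$.

If $-t$ does not occur, the $t$-component and $\lambda\ge0$ give $\sum\mu_\psi\partial_t\psi\le C\varepsilon$. So, for a constant $C_1$, some $\psi\in\mathcal A$ satisfies
$$\partial_t\psi\le C_1\varepsilon,\qquad\psi(s,t)\ge\varphi(s,t)-C_1\varepsilon .$$
Take $M>\max\{C_1,1\}$ and define $K$ as in (11). Then either $\psi$ has level greater than $K$, or $\psi=f_k$ with $k\le K$.

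In the first case we use $n=1$. Here $\pm\theta_K\in V_K$, and $\theta_{K+1}\le\theta_K-\delta_K$ by (5). Therefore
$$(\theta_K-\delta_K)|s|\ge\psi(s,t)\ge\theta_K|s|-8e_K .$$
So $|s|\le8\rho_K$, and $y$ is within $C\rho_K$ of $X_\infty$.

In the second case put $\kappa=M\varepsilon/e_k$. By Lemma 2.2(ii), $\varphi=f_k$ at $((1-\kappa)s+\kappa s_k,t)$. By Lemma 2.2(iii), $y$ is then within $C\kappa\rho_k$ of $X_k$. In both cases (11) finishes the proof. □

We can now put the two sections together.

**Theorem 2.8.** *Let $T$ be a compact Hausdorff space, let $m=\min\{N,l\}$ and let $\omega$ be a modulus.*

(a) *If $T$ is finite or $m\le2$, every $\sigma\in\Theta$ at which $F$ is l.s.c. is nice.*

(b) *If $T$ is infinite and $m\ge3$, every $\omega$-well-posed $\sigma\in\Theta$ is nice if and only if*
$$\int_0^1\Big(\frac{\varepsilon}{\omega(\varepsilon)}\Big)^{(m-1)/2}\frac{d\varepsilon}{\varepsilon}=\infty .$$

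(c) *If $T$ is infinite, $m\ge3$ and $\int_0^1d\varepsilon/\omega(\varepsilon)<\infty$, some Hausdorff $\omega$-well-posed $\sigma\in\Theta$ is not nice. For $m=3$ this condition on $\omega$ is also necessary.*

*The counterexamples in* (b) *and* (c) *can be chosen with a compact feasible set and satisfying the Slater condition.*

Proof. Part (a) follows from Proposition 1.2 and Theorem 1.4.

Let $\sigma$ be $\omega$-well-posed and not nice. By the same two results, $0\notin\operatorname{co}\{p_i\}$ and $3\le R\le m$. Since $\|\sigma_\varepsilon-\sigma\|=\varepsilon|\bar p|$, we have $\rho(\varepsilon)\le C\omega(\varepsilon)$ for small $\varepsilon$. Theorem 1.4 gives $I_{(R-1)/2}(\omega)<\infty$. As $\varepsilon/\omega(\varepsilon)$ is bounded, $I_{(m-1)/2}(\omega)<\infty$. Upper semi-continuity was not used here.

Conversely, if this integral is finite, Propositions 2.3 and 2.6 with $n=m-2$ give a counterexample. This proves (b) and the necessity in (c). The example in (c) is given by Propositions 2.3 and 2.7 with $n=1$. □

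Near our examples all feasible sets lie in one ball. So the truncated mappings $F_i$ of [1] are also continuous there for all large $i$, and the implication behind [1, Theorem 2.7] fails in the form in which it is used. The examples do not decide the Baire category of the nice problems for infinite $T$. For Hausdorff moduli and $m\ge4$, part (b) gives a sufficient condition for niceness and part (c) a necessary one. We have not determined the exact test in that case.
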